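\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\DT}{{\rm DT}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\rnd}{{\rm round}}
\newcommand{\E}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cU}{{\cal U}}

\begin{document}

\title{Non-Adaptive Learning of Decision Trees\\ with Almost Optimal Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Exactly learning a decision tree of depth $d$ on $n$ variables takes $\Omega(2^d\log n)$ membership queries, while the best earlier algorithms ask at least $4^d$. We show that the lower bound has the right exponent. For every fixed $\delta>0$ we give a randomized non-adaptive algorithm that asks $O(2^{(1+\delta)d}\log n)$ queries and runs in time $poly(2^d)\cdot n\log n$. With no bound on the time, $O(d2^d\log n)$ random examples suffice, and so do $O(d^22^d\log n)$ deterministic adaptive queries.
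\end{abstract}

\section{Introduction}
Let $\DT_d$ be the class of Boolean functions on $n$ variables that are computed by decision trees of depth at most $d$. A function $f\in\DT_d$ is hidden, and a {\it membership query} returns its value at a point of our choice. The task is to find $f$ exactly with few queries. Polynomial time here means $poly(2^d,n)$, and we assume $n\ge 2d$.

The problem arises when a decision rule has to be reconstructed from experiments. Examples are drug development, the analysis of software updates~\cite{BH19} and the extraction of a model from a prediction service~\cite{TZ16}. Experiments are expensive and may be slow, so one wants few of them and prefers to run them in parallel. See \cite{B18} for a survey of this learning model.

Kushilevitz and Mansour \cite{KM93} learn $\DT_d$ in polynomial time by finding its Fourier expansion. As reported in \cite{BH19}, their method gives a deterministic algorithm with $2^{18d+o(d)}\log n$ queries, and the work of Feldman \cite{F07} gives a randomized one with $\tilde O(4^d)\log n$ queries. Bshouty and Haddad-Zaknoon \cite{BH19} improved both bounds with adaptive algorithms. Their deterministic algorithm asks $2^{5.83d}+2^{2d+o(d)}\log n$ queries and their randomized algorithm asks $\tilde O(4^d)+2^d\log n$. The counting lower bound is $\Omega(2^d\log n)$. This left open whether the true dependence on the depth is $2^d$, $4^d$ or something in between.

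The two standard approaches both stop at $4^d$. A tree can have $\Omega(4^d)$ nonzero Fourier coefficients, so methods that use only Fourier sparsity, such as that of Haviv and Regev \cite{HR16}, cannot do better. Also, there are $n^{\Theta(2^d)}$ trees and two of them can differ on only a $2^{-d}$ fraction of the points, so the union bound asks for $4^d\log n$ random examples. We know of no earlier bound with a smaller exponent, even for adaptive algorithms with unlimited time.

We show that the answer is $2^d$, up to lower order factors. We first prove that only $n^{O(dK)}$ functions of $\DT_d$ lie within distance $K2^{-d}$ of any given function. This determines the randomized and the deterministic adaptive query complexity up to factors $O(d)$ and $O(d^2)$. The resulting algorithms do not run in polynomial time.

The first step of our polynomial time algorithm resembles the method that Abasi, Bshouty and Mazzawi \cite{ABM} used for hidden hypergraphs. Their queries form a product of two families. One family cuts the target down to a very simple function, the other reads that function, and an unsuccessful cut gives only harmless output. They also show how to make any non-adaptive learner linear in $\log n$ by hashing the variables. Applied to $\DT_d$ directly, this hashing would itself cost a factor of $4^d$. We apply it inside a similar product, to restrictions of $f$ whose depth is a small fraction of $d$. This gives a list of $2^{O(d)}$ monomials that contains all the monomials of $f$. We then show that, given such a list, the coefficients can be found in polynomial time from $2^{(1+\delta)d}$ random examples, although there may be far more nonzero coefficients than examples.

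The table compares the bounds. Constant factors are omitted and $\delta>0$ is any constant.

\begin{center}
\begin{tabular}{c||c|c|c|}
Reference & Algorithm & Queries & Time\\
\hline\hline
\cite{KM93} & deterministic & $2^{18d+o(d)}\log n$ & polynomial\\ \hline
\cite{F07} & randomized, non-adaptive & $\tilde O(4^d)\log n$ & polynomial\\ \hline
\cite{BH19} & deterministic, adaptive & $2^{5.83d}+2^{2d+o(d)}\log n$ & polynomial\\ \hline
\cite{BH19} & randomized, adaptive & $\tilde O(4^d)+2^d\log n$ & polynomial\\ \hline\hline
Theorem~\ref{T1} & deterministic, adaptive & $d^22^d\log n$ & unbounded\\ \hline
Theorem~\ref{T1} & randomized, non-adaptive & $d2^d\log n$ & $n^{O(d)}$\\ \hline
Theorem~\ref{T2} & randomized, non-adaptive & $2^{(1+\delta)d}\log n$ & polynomial\\ \hline
Corollary~\ref{C1} & randomized, two rounds & $2^{(1+\delta)d}+2^d\log n$ & polynomial\\ \hline\hline
Lower bound & any & $2^d\log n$ & \\ \hline
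\end{tabular}
\end{center}

The degree of our polynomial running time depends on $\delta$. As in \cite{KM93}, the polynomial time algorithms output a polynomial and not a tree. See \cite{BLQT} for the problem of finding a tree. We do not determine the exponent for deterministic algorithms that must also be non-adaptive or run in polynomial time.

Several other ideas come from earlier work. Bounding a list size by unique decoding on smaller domains is used for Reed--Muller codes in \cite{GKZ08}. The passage from the sizes of balls to sample complexity appears in \cite{BLL09,HR16}. Fitting a function by a bounded combination of given functions is the convex aggregation of \cite{JN00}.

Section 2 fixes the notation and collects the known tools. Section 3 proves the counting bound and gives the first algorithm. Section 4 gives the polynomial time algorithm.

\section{Definitions}

\subsection{Decision Trees and Restrictions}
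A {\it Boolean function} is a map $\{-1,1\}^n\to\{0,1\}$. Points are random with respect to the uniform distribution, and $\dist(f,h)=\Pr_x[f(x)\ne h(x)]$. We write $[n]=\{1,\ldots,n\}$, and $\log$ is to base $2$.

A {\it restriction} $\alpha$ assigns values to a set $R(\alpha)\subseteq[n]$ of variables. The other variables are {\it free}. We write $F_\alpha$ for the function $F$ after this substitution, and regard it as a function on $\{-1,1\}^n$ that does not depend on $R(\alpha)$. The indicator of the points that agree with $\alpha$ is $\one_\alpha$. A {\it random $\eta$-restriction} fixes each variable independently with probability $\eta$, to a uniform value.

By adding redundant nodes, we represent each $f\in\DT_d$ by a {\it full} tree: every path from the root to a leaf reads exactly $d$ distinct variables. A node $v$ is identified with the restriction given by the path to it. Its {\it height} is $k=d-|R(v)|$. Thus $f_v\in\DT_k$, and a random point reaches $v$ with probability $2^{k-d}$.

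\subsection{Fourier Expansions}
Every $F:\{-1,1\}^n\to\mathbb{R}$ is a unique polynomial $\sum_S\hat F(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. A set $S$ with $\hat F(S)\ne0$ is a {\it monomial} of $F$. We use $\langle F,G\rangle=\E[FG]$ and $\|F\|^2=\E[F^2]=\sum_S\hat F(S)^2$. The polynomial $\rnd_k(F)$ is obtained by rounding each coefficient to a nearest multiple of $2^{-k}$. The following facts are standard. See \cite[Chapters 3 and 9]{OD14}.

\begin{enumerate}
\item[(F1)] If $F\in\DT_k$, then each monomial of $F$ is a subset of the variables on some path. There are at most $4^k$ such subsets. All the coefficients are multiples of $2^{-k}$, we have $\sum_S|\hat F(S)|\le2^k$, and $F$ has fewer than $2^k$ relevant variables.
\item[(F2)] A nonzero polynomial of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of the points. So distinct members of $\DT_d$ are at distance at least $2^{-d}$.
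\item[(F3)] For Boolean $F$ and $h$ we have $|\hat F(S)-\hat h(S)|\le\dist(F,h)$. Hence if $F\in\DT_k$ and $\dist(F,h)<2^{-k-1}$, then $F=\rnd_k(h)$.
\item[(F4)] (Hypercontractivity.) If $F$ is Boolean with mean $\mu$ and $0\le\eta\le1$, then $\sum_S\eta^{|S|}\hat F(S)^2\le\mu^{2/(1+\eta)}$.
\end{enumerate}

\subsection{Learning from Membership Queries}
An algorithm {\it learns} $\DT_d$ if for every target $f\in\DT_d$ it outputs a representation of $f$. A randomized algorithm must do so with probability at least $3/4$. An algorithm works in $r$ {\it rounds} if it asks $r$ batches of queries, each chosen before any answer in that batch is seen. It is {\it non-adaptive} if $r=1$. A {\it random example} is a query at a uniform point.

We recall the lower bound. Consider the trees that read $x_1,\ldots,x_{d-1}$ and then, in each of the $2^{d-1}$ branches, output whether some one of the other variables equals $1$. They compute $(n-d+1)^{2^{d-1}}$ different functions. For some choice of its coins, a learning algorithm is correct on $3/4$ of them. It therefore asks at least $2^{d-1}\log(n-d+1)-\log(4/3)=\Omega(2^d\log n)$ queries.

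\subsection{Hashing the Variables}
A class is {\it closed under variable projection} if substituting one variable for another does not leave the class. The class $\DT_k$ has this property. The next lemma is a special case of the reduction in \cite{ABM} (Lemma 4 of the arXiv version).

\begin{lemma}\label{Red}
Let $C$ be closed under variable projection, and suppose that its members have at most $r$ relevant variables. Let $q=2(r+1)^2$. Suppose a deterministic non-adaptive algorithm finds the Fourier expansion of any member of $C$ on $q$ variables with $Q$ queries in time $T$. Then the same can be done on $n$ variables with $O(r^2Q\log n)$ queries in time $poly(r,T)\cdot n\log n$.
\end{lemma}

We combine it with the algorithm of \cite{KM93}. We give the details to show that the queries are non-adaptive.

\begin{lemma}\label{Small}
For $k\ge1$ there is a deterministic non-adaptive algorithm $\cL_k$ that finds the Fourier expansion of any $F\in\DT_k$ with $2^{O(k)}\log n$ queries in time $2^{O(k)}n\log n$.
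\end{lemma}
\begin{proof}
By Lemma~\ref{Red} with $r=2^k$, it is enough to handle $q$ variables in time $poly(q,2^k)$. For $0\le i\le q$ and $T\subseteq[i]$, let
$$w_i(T)=\sum_{S\cap[i]=T}\hat F(S)^2=\E_{a,b}\big[F(a)F(b_1,\ldots,b_i,a_{i+1},\ldots,a_q)\chi_T(a)\chi_T(b)\big].$$
By (F1), this is a multiple of $4^{-k}$, and the absolute values of the Fourier coefficients of the function inside the expectation sum to at most $4^k$. By \cite{NN93}, we can construct in time $poly(q,2^k)$ a multiset $\Omega\subseteq\{-1,1\}^{2q}$ on which every nonconstant $\chi_S$ has an average of absolute value at most $16^{-k}/3$. Averaging over $(a,b)\in\Omega$ gives $w_i(T)$ within $4^{-k}/3$, and hence exactly. In the same way it gives any coefficient $\hat F(S)=\E_a[F(a)\chi_S(a)]$.

The points at which $F$ is evaluated depend only on $\Omega$ and $i$, so all are queried in advance. For each $i$, at most $4^k$ sets $T$ have $w_i(T)\ne0$, and each of them satisfies $w_{i-1}(T\setminus\{i\})\ne0$. We find these sets for $i=0,1,\ldots,q$ in turn. For $i=q$ they are the monomials of $F$.\qed
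\end{proof}

\section{The First Algorithm}
This section determines the query complexity without regard to time. The main point is that a function $h$ close to $f$ already determines most of the subtrees of $f$.

\begin{lemma}\label{Front}
Let $f\in\DT_d$ be given by a full tree, let $h$ be a Boolean function with $\dist(f,h)\le\epsilon$, and let $\theta>0$. There is a set $\cF$ of nodes such that
\begin{enumerate}
\item Every path from the root to a leaf contains exactly one node of $\cF$.
\item $|\cF|\le1+d\epsilon2^d/\theta$.
\item Every $v\in\cF$ of height $k\ge1$ satisfies $\dist(f_v,h_v)\le\theta2^{-k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $v$ {\it heavy} if $\Pr_x[x\mbox{ reaches }v\mbox{ and }f(x)\ne h(x)]>\theta2^{-d}$. On each path, put in $\cF$ the first node that is a leaf or is not heavy. This gives 1. It also gives 3, because a node of height $k$ is reached with probability $2^{k-d}$.

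The nodes strictly above $\cF$ are heavy and lie in $d$ levels. Different nodes of a level are reached by disjoint sets of points, so a level has at most $\epsilon2^d/\theta$ heavy nodes. A binary tree with $I$ internal nodes has $I+1$ leaves. This gives 2.\qed
\end{proof}

\begin{lemma}\label{Ball}
For a Boolean function $h$ and an integer $K\ge1$, let $B(h,K)=\{f\in\DT_d\mid\dist(f,h)\le K2^{-d}\}$. Then $|B(h,K)|\le(n+3)^{9dK}$.
\end{lemma}
\begin{proof}
Let $f\in B(h,K)$. Apply Lemma~\ref{Front} with $\theta=1/4$ and delete everything below $\cF$. At most $8dK+1\le9dK$ nodes remain. Label each node above $\cF$ by its variable, each original leaf in $\cF$ by its value, and each other node of $\cF$ by $*$. The list of the labels in preorder, padded to length $9dK$, determines this labeled tree. At a node $v$ of height $k$ that is labeled $*$, (F3) gives $f_v=\rnd_k(h_v)$. So the list and $h$ determine $f$.\qed
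\end{proof}

The first algorithm asks random examples and returns any consistent tree.

\begin{theorem}\label{T1}
The class $\DT_d$ can be learned, with a tree of depth $d$ as the output,
\begin{enumerate}
\item from $O(d2^d\log n)$ random examples in time $n^{O(d)}$, and
\item deterministically with $O(d^22^d\log n)$ queries in $d+1$ rounds.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m=\lceil2^{d+1}(18d\ln(n+3)+1)\rceil$. Say that a set of points is {\it $(h,K)$-good} if every two members of $B(h,K)$ at distance at least $K2^{-d-1}$ differ on one of its points. By Lemma~\ref{Ball}, $m$ random points fail to be $(h,K)$-good with probability at most
$$(n+3)^{18dK}\exp(-mK2^{-d-1})\le e^{-K}.$$

For 1, with probability more than $3/4$ the $m$ examples are $(f,K)$-good for all $K=2,4,\ldots,2^d$. By (F2), every $g\ne f$ in $\DT_d$ satisfies $K2^{-d-1}\le\dist(f,g)\le K2^{-d}$ for one of these $K$. So $f$ is the only consistent member of $\DT_d$. A consistent tree is found in time $n^{O(d)}$ by trying each variable at the root and recursing on the two sides, as in \cite{EH89}.

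For 2, start with $h=0$ and $K=2^d$, and maintain $f\in B(h,K)$. In each round, find an $(h,K)$-good set of at most $m$ points by exhaustive search and query it. Replace $h$ by a member of $B(h,K)$ that agrees with the answers. The new $h$ is at distance less than $K2^{-d-1}$ from $f$, so $K$ can be halved. After the round with $K=1$, (F2) gives $h=f$.\qed
\end{proof}

\section{The Second Algorithm}
We now give the polynomial time algorithm. Fix an integer $c\ge4$ and assume for now that $d\ge c^2$. The constants in $O(\cdot)$ do not depend on $c$ unless we say so. Fix a full tree for the target $f$.

\subsection{Covering the Monomials}
A family of sets is {\it downward closed} if it contains every subset of each of its members.

\begin{lemma}\label{Cover}
There is a randomized non-adaptive algorithm that asks $d2^{d+O(d/c)}\log n$ queries, runs in time $2^{O(c^2d)}n\log n$, and outputs a downward closed family $\cS$ of at most $2^{O(c^2d)}$ sets, each of size at most $d$. With probability at least $0.95$, $\cS$ contains all the monomials of $f$.
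\end{lemma}
\begin{proof}
Let $u=\lceil d/c^2\rceil\le2d/c^2$, $t=\lceil d/c\rceil$ and $k=t+u=O(d/c)$. Draw
$$\ell=\lceil(2d+3)2^{d+1+6d/c}\rceil$$
independent random $(1-8^{-c})$-restrictions $\alpha$, and run $\cL_k$ on each $f_\alpha$. A query to $f_\alpha$ is a query to $f$, and all of them are known in advance.

Some $f_\alpha$ may not be in $\DT_k$. We stop each run at the time bound of $\cL_k$, and ignore it unless it outputs at most $4^k$ monomials of size at most $k$. Let $\cU$ consist of $\emptyset$ and all the subsets of the monomials in the remaining outputs. Then $|\cU|\le1+\ell8^k=2^{O(d)}$. Let $\cS$ consist of the unions of $c^2$ members of $\cU$ that have size at most $d$. It is downward closed, and the bounds on its size, the queries and the time follow. A wrong output can only add sets to $\cS$.

Every monomial of $f$ is a union of $c^2$ sets of size at most $u$. So fix a monomial $S$ of $f$ and $U\subseteq S$ with $|U|\le u$. We bound the probability that $U\notin\cU$.

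Let $B$ be the set of free variables of one restriction $\alpha$. Then $U\subseteq B$ with probability at least $8^{-cu}\ge2^{-6d/c}$. Given this, the probability that some path has $t$ free variables outside $U$ is at most $2^d\binom{d}{t}8^{-ct}\le2^{-d}\le1/2$. If no path does, then $f_\alpha\in\DT_k$ whatever the fixed values are. Fix such a set $B$. The coefficient of $\chi_{S\cap B}$ in $f_\alpha$ is
$$\sum_{S':\,S'\cap B=S\cap B}\hat f(S')\chi_{S'\setminus B}(\alpha).$$
This is a nonzero polynomial of degree at most $d$ in the fixed values. By (F2) it is nonzero with probability at least $2^{-d}$. In that case $\cL_k$ outputs the monomial $S\cap B\supseteq U$.

One restriction therefore puts $U$ in $\cU$ with probability at least $2^{-d-1-6d/c}$, and $\Pr[U\notin\cU]\le e^{-2d-3}$. By (F1) there are at most $4^d$ sets $U$ to consider, and $4^de^{-2d-3}<0.05$.\qed
\end{proof}

From now on, assume that $\cS$ contains the monomials of $f$. Let $V$ be the span of $\{\chi_S\mid S\in\cS\}$ and let $\Pi$ be the orthogonal projection onto $V$. Since $\cS$ is downward closed, $f$ and all its restrictions lie in $V$.

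\subsection{Fitting from a Dictionary}
For a list $\cA$ of polynomials in $V$, which we call a {\it dictionary}, let
$$\cK(\cA,W)=\Big\{\sum_{A\in\cA}\lambda_AA\ \Big|\ \sum_{A\in\cA}|\lambda_A|\le W\Big\}.$$
The next lemma is convex aggregation \cite{JN00} with the median-of-means estimator.

\begin{lemma}\label{Fit}
Let $p:\{-1,1\}^n\to[-1,1]$, and suppose $\|A\|\le\sigma$ for all $A\in\cA$. From $O(m\log(2|\cA|/\tau))$ random examples of $p$ we can compute $g\in\cK(\cA,W)$ such that, with probability at least $1-\tau$,
$$\|\Pi p-g\|^2\le\min_{g^*\in\cK(\cA,W)}\|\Pi p-g^*\|^2+\frac{9W\sigma}{\sqrt m}.$$
The time is $n\cdot poly(|\cA|,|\cS|,m,W\sigma,\log(1/\tau))$.
\end{lemma}
\begin{proof}
The variance of $p(x)A(x)$ is at most $\sigma^2$. So its average over $m$ examples is within $2\sigma/\sqrt m$ of $\langle p,A\rangle=\langle\Pi p,A\rangle$ with probability at least $3/4$. Let $b_A$ be the median of $O(\log(2|\cA|/\tau))$ independent such averages. The same examples are used for every $A$. With probability at least $1-\tau$, all the $b_A$ have error at most $2\sigma/\sqrt m$.

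For $g=\sum\lambda_AA$ with $\sum|\lambda_A|\le W$, the number $\|g\|^2-2\sum\lambda_Ab_A$ is then within $4W\sigma/\sqrt m$ of $\|\Pi p-g\|^2-\|\Pi p\|^2$. It is an explicit convex quadratic function of $\lambda$. We minimize it over $\sum|\lambda_A|\le W$ to within $W\sigma/\sqrt m$. For example, $O(1+W\sigma\sqrt m)$ Frank--Wolfe steps suffice \cite{J13}.\qed
\end{proof}

\subsection{Constructing the Dictionary}
Suppose we have a Boolean function $h$ with $\dist(f,h)\le\epsilon$, and let $p=f-h$. By Lemma~\ref{Front}, $p$ is a sum of roughly $\epsilon2^d$ pieces $\one_vp_v$ of norm at most $2^{-d/2}$, and each piece can be computed from $h$, $v$ and at most one more bit. With these pieces in the dictionary, Lemma~\ref{Fit} would halve the error using roughly $2^d$ examples.

The difficulty is that there are too many candidates for $v$. We avoid guessing $v$ in two ways. We obtain $\Pi p_v$ by averaging over random restrictions that happen to extend $v$. We also show that, after the projection $\Pi$, the factor $\one_v$ can be replaced by a short sum of terms, each described by $c+1$ members of $\cS$.

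Let $H$ be the binary entropy function, and put
$$\eta=1/c,\qquad\Lambda=4^{d/c},\qquad\theta=2^{-20}\Lambda^{-6},\qquad\xi=2^{-d-6}/\Lambda,\qquad\tau=\frac1{100(d+3)},$$
$$\sigma=2\Lambda2^{-d/2},\qquad W=2d\epsilon2^d2^{H(1/c)d}/\theta,\qquad M_0=\lceil\Lambda^22^{3d+10}/\tau\rceil.$$
Let $D:V\to V$ be the linear map with $D\chi_S=(1-\eta)^{-|S|}\chi_S$. The sets in $\cS$ have size at most $d$ and $(1-1/c)^{-c}\le4$. Hence $\|DF\|\le\Lambda\|F\|$.

Our functions $h$ will be thresholds of explicit polynomials in $V$, so evaluating them costs no queries. The dictionary is built as follows.

\begin{enumerate}
\item Draw $M=2M_0(2c)^d$ independent random $\eta$-restrictions $\alpha$.
\item By sampling $h$, compute $\tilde h\in V$ with $\|\tilde h-\Pi h\|\le\xi$. For each drawn $\alpha$, compute $\tilde h_\alpha\in V$ that does not depend on $R(\alpha)$ and satisfies $\|\tilde h_\alpha-\Pi h_\alpha\|\le\xi$. For this it is enough to estimate each coefficient within $\xi/|\cS|$. We use enough samples for all the estimates to be accurate with probability at least $1-\tau$.
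\item For each drawn $\alpha$ and $1\le k\le d$, the {\it patch of order $k$} is $D(\rnd_k(\tilde h_\alpha)-\tilde h_\alpha)$. The two {\it patches of order $0$} are $D(b-\tilde h_\alpha)$ for $b\in\{0,1\}$.
\item Consider each drawn $\alpha$ and each of its patches $G$, of order $k$. Consider also each $N\subseteq R(\alpha)$ that is a union of $c$ members of $\cS$ and has $|N|\le d-k$, and each $U\in\cS$ with $U\subseteq R(\alpha)\setminus N$. Let $\alpha|N$ be the part of $\alpha$ on $N$, and form
\begin{equation}\label{Atom}
A=\Pi\big(2^{k+|N|-d}\cdot\one_{\alpha|N}\cdot\chi_U\cdot G\big).
\end{equation}
Let $\cA$ consist of $0$ and those $A$ with $\|A\|\le\sigma$.
\end{enumerate}

We have $|\cA|\le1+M(d+2)|\cS|^{c+1}=2^{O(c^3d)}$. The product in (\ref{Atom}) has at most $2^d|\cS|$ monomials and is expanded explicitly. So the construction takes time $2^{O(c^3d)}n$.

\begin{lemma}\label{Dict}
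Suppose $\dist(f,h)\le\epsilon$ and $2^{-d-1}\le\epsilon\le1$, and let $p=f-h$. With probability at least $1-3\tau$, the estimates in step 2 are accurate and some $g^*\in\cK(\cA,W)$ satisfies $\|\Pi p-g^*\|\le\sqrt\epsilon/8$.
\end{lemma}
\begin{proof}
Take $\cF$ from Lemma~\ref{Front}. It does not depend on the drawn restrictions. We have $|\cF|\le2^d$, and $|\cF|\le2d\epsilon2^d/\theta$ because $\epsilon2^d\ge1/2\ge\theta$. Put $\mu_v=\dist(f_v,h_v)$. Then $\sum_{v\in\cF}2^{-|R(v)|}\mu_v\le\epsilon$.

Let $v\in\cF$ have height $k$, and let $\alpha$ extend $v$. Call $\alpha$ {\it clean} if $k=0$ or $\dist(f_\alpha,h_\alpha)\le2^{-k-2}$. The proof has five parts.

\medskip\noindent{\it (a) A clean restriction has a correct patch.}
Assume the estimates are accurate, and let $\alpha$ be clean. We have $f_\alpha\in\DT_k\cap V$. If $k\ge1$, then by (F3) each coefficient of $\tilde h_\alpha$ is within $2^{-k-2}+\xi<2^{-k-1}$ of the same coefficient of $f_\alpha$. So $\rnd_k(\tilde h_\alpha)=f_\alpha$. If $k=0$, then $f_\alpha$ is a constant. In both cases $G_\alpha:=D(f_\alpha-\tilde h_\alpha)$ is a patch of order $k$. It does not depend on $R(\alpha)$. Since $\Pi p_\alpha=f_\alpha-\Pi h_\alpha$ and $\|p_\alpha\|^2=\dist(f_\alpha,h_\alpha)\le2^{-k}$,
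\begin{equation}\label{Patch}
\|G_\alpha-D\Pi p_\alpha\|\le\Lambda\xi=2^{-d-6}\qquad\mbox{and}\qquad\|G_\alpha\|\le2\Lambda2^{-k/2}.
\end{equation}

\medskip\noindent{\it (b) Unclean restrictions contribute little.}
In this part, $\alpha$ is a random $\eta$-restriction conditioned on extending $v$. Outside $R(v)$ it is still a random $\eta$-restriction. For $S$ disjoint from $R(v)$ we have $\E_\alpha[(\chi_S)_\alpha]=(1-\eta)^{|S|}\chi_S$. Therefore $\E_\alpha[D\Pi p_\alpha]=\Pi p_v$. Let $Y_\alpha=D\Pi p_\alpha$ if $\alpha$ is clean and $Y_\alpha=0$ otherwise. Let $L_v=\Pi p_v-\E_\alpha[Y_\alpha]$. We claim that
\begin{equation}\label{Loss}
\|L_v\|^2\le2^{-8}\mu_v.
\end{equation}
If $k=0$, then $L_v=0$. Let $k\ge1$ and put $\Delta_\alpha=\dist(f_\alpha,h_\alpha)=\|p_\alpha\|^2$. By convexity,
$$\|L_v\|^2\le\Lambda^2\,\E_\alpha\big[\Delta_\alpha\cdot\one[\Delta_\alpha>2^{-k-2}]\big]\le\Lambda^22^{k+2}\,\E_\alpha[\Delta_\alpha^2].$$
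The function $F=|p_v|$ is Boolean with mean $\mu_v$, it does not depend on $R(v)$, and $\Delta_\alpha=\sum_{S\subseteq R(\alpha)}\hat F(S)\chi_S(\alpha)$. By (F4),
$$\E_\alpha[\Delta_\alpha^2]=\sum_S\eta^{|S|}\hat F(S)^2\le\mu_v^{2/(1+\eta)}\le\mu_v\cdot\mu_v^{1-2\eta}.$$
Since $\mu_v\le\theta2^{-k}$ and $\eta\le1/4$, we have $\mu_v^{1-2\eta}\le\sqrt\theta\,2^{-k}2^{2\eta k}\le\sqrt\theta\,2^{-k}\Lambda$. So $\|L_v\|^2\le4\Lambda^3\sqrt\theta\,\mu_v$, which is (\ref{Loss}).

\medskip\noindent{\it (c) The drawn restrictions approximate the expectation.}
Let $n_v$ be the number of drawn restrictions that extend $v$. It is binomial with mean at least $M(2c)^{-d}=2M_0$. By Chebyshev's inequality, $\Pr[n_v<M_0]\le2/M_0\le\tau2^{-d}$.

Condition on which draws extend $v$, and suppose $n_v\ge M_0$. These draws are independent and are distributed as in (b). Let $\bar Y_v$ be the average of their $Y_\alpha$. Since $\|Y_\alpha\|\le\Lambda$, the expectation of $\|\bar Y_v-\E_\alpha[Y_\alpha]\|^2$ is at most $\Lambda^2/M_0$. By Markov's inequality, $\|\bar Y_v-\E_\alpha[Y_\alpha]\|\le2^{-d-5}$ except with probability $\tau2^{-d}$.

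With probability at least $1-3\tau$, these bounds hold for all $v\in\cF$ and the estimates of step 2 are accurate. Assume this from now on. Define
$$Z_v=\frac1{n_v}\sum G_\alpha,$$
where the sum is over the drawn restrictions that extend $v$ and are clean. By (\ref{Patch}), $\|Z_v-\bar Y_v\|\le2^{-d-6}$. Hence
\begin{equation}\label{Zv}
\|\Pi p_v-Z_v-L_v\|\le2^{-d-4}.
\end{equation}

\medskip\noindent{\it (d) Summing over $\cF$.}
Let $g^*=\sum_{v\in\cF}\Pi(\one_vZ_v)$. If $S\notin\cS$ is disjoint from $R(v)$, then every monomial of $\one_v\chi_S$ contains $S$, and so $\Pi(\one_v\chi_S)=0$. Thus
$$\Pi p=\sum_{v\in\cF}\Pi(\one_vp_v)=\sum_{v\in\cF}\Pi(\one_v\Pi p_v).$$
The indicators $\one_v$ partition the cube. So for any functions $F^{(v)}$ that do not depend on $R(v)$ we have $\|\sum_v\one_vF^{(v)}\|^2=\sum_v2^{-|R(v)|}\|F^{(v)}\|^2$. We apply this to $L_v$ and to $\Pi p_v-Z_v-L_v$. As $\Pi$ does not increase norms, (\ref{Loss}) and (\ref{Zv}) give
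$$\|\Pi p-g^*\|\le\Big\|\sum_{v\in\cF}\one_v(\Pi p_v-Z_v)\Big\|\le\frac{\sqrt\epsilon}{16}+2^{-d-4}\le\frac{\sqrt\epsilon}8.$$

\medskip\noindent{\it (e) The function $g^*$ is in $\cK(\cA,W)$.}
Fix $v\in\cF$ of height $k$ and write $P=R(v)$. Start with $N=\emptyset$. While some member of $\cS$ of size more than $d/c$ is contained in $P\setminus N$, add its elements to $N$. Since $|P|\le d$, there are fewer than $c$ steps. As $\emptyset\in\cS$, the final $N$ is a union of $c$ members of $\cS$. Every $U\in\cS$ with $U\subseteq P\setminus N$ now has size at most $d/c$. So there are at most $2^{H(1/c)d}$ such sets $U$.

Since $|P\setminus N|=d-k-|N|$,
$$\one_v=2^{k+|N|-d}\cdot\one_{v|N}\sum_{U\subseteq P\setminus N}\chi_U(v)\chi_U.$$
Let $\alpha$ be a drawn clean extension of $v$. Multiply this identity by $G_\alpha$ and apply $\Pi$. Neither $\one_{v|N}$ nor $G_\alpha$ depends on $P\setminus N$, so every monomial of the term of $U$ contains $U$. The terms with $U\notin\cS$ therefore vanish. Since $v|N=\alpha|N$, each other term is, up to sign, of the form (\ref{Atom}). By (\ref{Patch}), its norm is at most
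$$2^{-|P\setminus N|}\cdot2^{-|N|/2}\cdot\|G_\alpha\|\le2^{-|P|/2}\cdot2\Lambda2^{-k/2}=\sigma,$$
so it was kept in $\cA$. Hence $\Pi(\one_vG_\alpha)\in\cK(\cA,2^{H(1/c)d})$. This set is convex and contains $0$, so it also contains $\Pi(\one_vZ_v)$. Finally, $|\cF|\cdot2^{H(1/c)d}\le W$.\qed
\end{proof}

\subsection{The Algorithm}
Let
\begin{equation}\label{Size}
m=\lceil(192W\sigma/\epsilon)^2\rceil=O\big(d^2\,2^{(1+28/c+2H(1/c))d}\big).
\end{equation}
Since $W$ is proportional to $\epsilon$, the number $m$ does not depend on $\epsilon$. By the bound on $|\cA|$, Lemma~\ref{Fit} needs at most $m'=O(c^3dm)$ examples, and $m'$ can be fixed before any answer is seen. The algorithm is in Figure~\ref{Alg}.

\begin{figure}[h!]
\begin{center}
\fbox{\fbox{\begin{minipage}{30em}
\begin{tabbing}
xxxx\=xxxx\=xxxx\= \kill
{\bf Learn$(\DT_d)$}\\
1) Ask, in one round, the queries of Lemma~\ref{Cover} and\\
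\> $d+2$ independent batches of $m'$ random examples.\\
2) Compute the family $\cS$. Set $h\gets0$.\\
3) For $\epsilon=1,2^{-1},\ldots,2^{-d-1}$\\
4) \> Compute $\tilde h$ and the dictionary $\cA$ from $h$.\\
5) \> Apply Lemma~\ref{Fit} to $p=f-h$ with the next batch, and get $g$.\\
6) \> Let the new $h(x)$ be $1$ if $\tilde h(x)+g(x)\ge1/2$, and $0$ otherwise.\\
7) Compute $\tilde h$ for the last $h$, and output $\rnd_d(\tilde h)$.
\end{tabbing}
\end{minipage}}}
\end{center}
\caption{The non-adaptive polynomial time algorithm.}
\label{Alg}
\end{figure}

\begin{theorem}\label{T2}
For every $0<\delta\le1$ there is a randomized non-adaptive algorithm that finds the Fourier expansion of any $f\in\DT_d$ with probability at least $0.9$. It asks
$$O_\delta\big(2^{(1+\delta)d}\log n\big)$$
queries and runs in time $2^{O(c^3d)}n\log n$, where $c=O(\delta^{-1}\log(2/\delta))$.
\end{theorem}
\begin{proof}
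First let $d\ge c^2$, and assume that $\cS$ contains the monomials of $f$. We show that each iteration starts with $\dist(f,h)\le\epsilon$. This is clear for $\epsilon=1$. Suppose it holds for some iteration. The batch used in step 5 is independent of $\cS$, $h$ and $\cA$, and it gives random examples of $p$ because we can evaluate $h$. By Lemmas~\ref{Fit} and~\ref{Dict} and by (\ref{Size}), with probability at least $1-4\tau$,
$$\|\Pi p-g\|^2\le\frac\epsilon{64}+\frac{9\epsilon}{192}=\frac\epsilon{16}\qquad\mbox{and}\qquad\|\Pi h-\tilde h\|\le\xi\le\frac{\sqrt\epsilon}{64}.$$
Since $f=\Pi f=\Pi h+\Pi p$, we get $\|f-\tilde h-g\|^2\le(1/4+1/64)^2\epsilon<\epsilon/8$. Wherever the new $h$ differs from $f$ we have $|f-\tilde h-g|\ge1/2$. So the new $h$ satisfies $\dist(f,h)\le\epsilon/2$.

After the loop, $\dist(f,h)\le2^{-d-2}$. With probability at least $1-\tau$, every coefficient of the last $\tilde h$ is within $2^{-d-2}+\xi<2^{-d-1}$ of the same coefficient of $f$. The output is then $f$. The total failure probability is at most $0.05+(4(d+2)+1)\tau<0.1$.

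By Lemma~\ref{Cover} and (\ref{Size}), the number of queries is
$$d2^{d+O(d/c)}\log n+O\big(c^3d^4\,2^{(1+28/c+2H(1/c))d}\big).$$
For a suitable $c=O(\delta^{-1}\log(2/\delta))$, both exponents are at most $(1+\delta/2)d$. This gives the query bound. Each $h$ is a threshold of one explicit polynomial in $V$, so the cost of evaluating it does not grow from one iteration to the next. Each iteration takes time $2^{O(c^3d)}n$, and the time bound follows.

If $d<c^2$, we run $\cL_d$ instead. It asks $O_\delta(\log n)$ queries.\qed
\end{proof}

With a second round, the factor $2^{\delta d}$ no longer multiplies $\log n$. The argument is the usual one for locating relevant variables, which is also used in \cite{BH19}.

\begin{corollary}\label{C1}
For every fixed $\delta>0$, a randomized polynomial time algorithm learns $\DT_d$ in two rounds with $O_\delta(2^{(1+\delta)d})+2^d\lceil\log n\rceil$ queries.
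\end{corollary}
\begin{proof}
Choose a uniform map $\phi:[n]\to[q]$ with $q=10\cdot4^d$. With probability at least $0.95$ it is one-to-one on the relevant variables of $f$. Assume that it is. In the first round, learn $f'(y)=f(y_{\phi(1)},\ldots,y_{\phi(n)})$ by Theorem~\ref{T2} with $\delta/2$. This takes $O_\delta(2^{(1+\delta)d})$ queries, because $\log q=O(d)$.

Each relevant variable $y_j$ of $f'$ corresponds to exactly one relevant variable $x_i$ of $f$, with $\phi(i)=j$. From the expansion of $f'$, find a point $y$ at which flipping $y_j$ changes $f'$. This is done by fixing the other variables one at a time so that the derivative with respect to $y_j$ stays nonzero. In the second round, for each $b\le\lceil\log n\rceil$, query the point $(y_{\phi(1)},\ldots,y_{\phi(n)})$ after flipping the coordinates $i'$ for which $\phi(i')=j$ and the $b$th bit of $i'-1$ is $1$. The answer differs from $f'(y)$ exactly when the $b$th bit of $i-1$ is $1$. This identifies $i$. There are fewer than $2^d$ relevant variables, and renaming them in $f'$ gives $f$.\qed
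\end{proof}

\begin{thebibliography}{99}

\bibitem{ABM} H. Abasi, N. H. Bshouty, H. Mazzawi. Non-adaptive learning of a hidden hypergraph. Theoretical Computer Science 716 (2018). First posted on arXiv in February 2015.

\bibitem{BLQT} G. Blanc, J. Lange, M. Qiao, L.-Y. Tan. Properly learning decision trees in almost polynomial time. Journal of the ACM 69 (2022).

\bibitem{B18} N. H. Bshouty. Exact learning from an honest teacher that answers membership queries. Theoretical Computer Science 733 (2018).

\bibitem{BH19} N. H. Bshouty, C. A. Haddad-Zaknoon. Adaptive exact learning of decision trees from membership queries. ALT 2019.

\bibitem{BLL09} N. H. Bshouty, Y. Li, P. M. Long. Using the doubling dimension to analyze the generalization of learning algorithms. Journal of Computer and System Sciences 75 (2009).

\bibitem{EH89} A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. Information and Computation 82 (1989).

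\bibitem{F07} V. Feldman. Attribute-efficient and non-adaptive learning of parities and DNF expressions. Journal of Machine Learning Research 8 (2007).

\bibitem{GKZ08} P. Gopalan, A. R. Klivans, D. Zuckerman. List-decoding Reed--Muller codes over small fields. STOC 2008.

\bibitem{HR16} I. Haviv, O. Regev. The list-decoding size of Fourier-sparse Boolean functions. ACM Transactions on Computation Theory 8 (2016).

\bibitem{J13} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. ICML 2013.

\bibitem{JN00} A. Juditsky, A. Nemirovski. Functional aggregation for nonparametric regression. Annals of Statistics 28 (2000).

\bibitem{KM93} E. Kushilevitz, Y. Mansour. Learning decision trees using the Fourier spectrum. SIAM Journal on Computing 22 (1993).

\bibitem{NN93} J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. SIAM Journal on Computing 22 (1993).

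\bibitem{OD14} R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.

\bibitem{TZ16} F. Tram\`er, F. Zhang, A. Juels, M. K. Reiter, T. Ristenpart. Stealing machine learning models via prediction APIs. USENIX Security 2016.

\end{thebibliography}

\end{document}
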